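# On the Exact Control Conditions for a General Extragradient Implicit Method, with Applications to Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. We study the extragradient implicit method of Ceng and Yuan for a system of variational inequalities constrained by a variational inclusion and countably many fixed point problems. Suppose that $\dim X\ge2$ and that the forward–backward step sizes stay in a compact subset of their admissible interval. We show that three explicit conditions on the other control sequences are necessary and sufficient for strong convergence to the viscosity solution of every consistent problem. For step sizes that may tend to zero, we give a sufficient condition in terms of the modulus of convexity. For each $p\ge2$, the resulting threshold is sharp in the class of $p$-uniformly convex spaces.

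**Keywords:** extragradient implicit method; variational systems; variational inclusions; necessary and sufficient conditions; modulus of convexity.

## 1. Introduction

Let $C$ be a closed convex subset of a smooth Banach space $X$ with duality mapping $J$. Given $A_1,A_2:C\to X$ and $\mu_1,\mu_2>0$, consider the problem of finding $(x^*,y^*)\in C\times C$ such that

$$\begin{cases}\langle \mu_1A_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \mu_2A_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}$$

This system goes back to [1]. If $\Pi_C$ is a sunny nonexpansive retraction onto $C$, the first components of its solutions are the fixed points of $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$.

In 2020, Ceng and Yuan [2] added two constraints: the inclusion $0\in(A+B)x^*$, and the equations $S_ix^*=x^*$ for countably many nonexpansive mappings. With $T_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$ and the $W$-mappings $W_n$ of the family $\{S_i\}$, their method reads

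$$\begin{cases}y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\big(t_nx_n+(1-t_n)T_{\lambda_n}Gy_n\big),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)W_ny_n,\end{cases}\tag{2}$$

where $f$ is a contraction and $\alpha_n+\beta_n+\gamma_n=1$. They proved strong convergence in uniformly convex, $q$-uniformly smooth spaces under the following assumptions:

- $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- the increments of $\beta_n,\gamma_n,t_n$ tend to zero;
- $\beta_n\gamma_n$, $\gamma_nt_n(1-t_n)$, $\delta_n$ and $1-\delta_n$ stay away from zero;
- $\lambda_n$ converges to an interior point of its admissible interval.

A related method for the same problem appears in [3].

Less is needed for other schemes. In 2007, Suzuki [4] showed that Halpern's necessary conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$ [5] suffice for a single averaged mapping. In 2019, Aoyama and Toyoda [6] obtained convergence under these conditions for strongly nonexpansive sequences in Banach spaces. They assume that approximate fixed points of the sequence are approximate fixed points of one mapping that describes the solution set. Recently, Sulaver [7] treated a Hilbert space relative of (2) without variation conditions and with arbitrary $W$-weights in $(0,1)$. In these results, every constraint eventually acts at every step, with a strength that does not fade.

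Our purpose is to determine exactly which control sequences make (2) work. Put

$$\theta_n=1-\delta_n,\qquad k_n=\gamma_n(1-t_n),\qquad a_n=\frac{\theta_n\alpha_n}{1-k_n}.$$

For nonnegative sequences, write $b_n\prec c_n$ if

$$\lim_{l\to\infty}\ \sup_{m\ge l}\ \frac{\sum_{n=l}^mb_n}{1+\sum_{n=l}^mc_n}=0.$$

This is weaker than $b_n=o(c_n)$. Our conditions are

$$\textbf{(C1)}\ \ \sum_{n=0}^\infty a_n=\infty,\qquad \textbf{(C2)}\ \ \theta_n\alpha_n\prec\theta_nk_n,\qquad \textbf{(C3)}\ \ \theta_n\alpha_n^2\prec a_n.$$

Theorem 1 concerns step sizes $\lambda_n$ in a compact subset of the admissible interval. It shows that (C1)–(C3) characterize convergence to the viscosity solution for all consistent problems. This holds in each uniformly convex space of dimension at least two with a uniformly Gâteaux differentiable norm. The conditions allow the system (1) and the inclusion to be ignored for arbitrarily long stretches. Theorem 2 permits $\lambda_n\to0$ and identifies the threshold $\alpha_n=o(k_n\lambda_n^p)$ for the class of $p$-uniformly convex spaces.

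Following Reich [8] and Takahashi and Ueda [9], we minimize a mean of squared distances to the iterates. Under (C1)–(C3), the iterates are not known in advance to be approximate solutions. The main step is therefore to compare this mean with a second one, formed from later iterates that are approximate solutions.

## 2. Preliminaries

All spaces are real. We write $\delta_X$ for the modulus of convexity of $X$. The quotient $\delta_X(\varepsilon)/\varepsilon$ is nondecreasing [10, Section 1.e]. For $\|x\|,\|x'\|\le r$ and $\tau\in[0,1]$,

$$\|(1-\tau)x+\tau x'\|\le r-2\tau(1-\tau)\,r\,\delta_X(\|x-x'\|/r).\tag{3}$$

The space is *$p$-uniformly convex* if $\delta_X(\varepsilon)\ge c\varepsilon^p$ for some $c>0$. If the norm is uniformly Gâteaux differentiable, then $J$ is norm-to-weak$^*$ uniformly continuous on bounded sets.

A nonexpansive mapping $U$ is *strongly nonexpansive* if $(x_n-x_n')-(Ux_n-Ux_n')\to0$ whenever $\{x_n-x_n'\}$ is bounded and $\|x_n-x_n'\|-\|Ux_n-Ux_n'\|\to0$. This class is closed under composition. In a uniformly convex space it contains all averaged mappings and all sunny nonexpansive retractions, including linear projections of norm one [11].

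Our standing assumptions on the data are as follows.

- **(H1)** $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, $C\subset X$ is nonempty, closed and convex, and $\Pi_C:X\to C$ is a sunny nonexpansive retraction.
- **(H2)** $I-\mu_1A_1$ and $I-\mu_2A_2$ are strongly nonexpansive.
- **(H3)** $B$ is $m$-accretive with domain in $C$, and $A:C\to X$ is such that $I-\lambda_*A$ is nonexpansive, where $\lambda_*>0$ is fixed.
- **(H4)** Each $S_i:C\to C$ is nonexpansive, $f:C\to C$ is $(1-\sigma)$-Lipschitz with $\sigma\in(0,1]$, and
$$\Omega:=F\cap\operatorname{Fix}(G)\cap(A+B)^{-1}0\ne\emptyset,\qquad F:=\bigcap_{i\ge0}\operatorname{Fix}(S_i).$$

The parameters always satisfy

$$\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in[0,1],\quad \alpha_n+\beta_n+\gamma_n=1,\quad k_n<1,\quad \lambda_n>0,\quad \sup_n\lambda_n<\lambda_*.\tag{4}$$

For an arbitrary sequence $\{\zeta_i\}\subset(0,1)$, the $W$-mappings [12] are given by

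$$U_{n,n+1}=I,\qquad U_{n,i}=\zeta_iS_iU_{n,i+1}+(1-\zeta_i)I\quad(0\le i\le n),\qquad W_n=U_{n,0}.$$

The mapping $G$ is strongly nonexpansive. For $0<\lambda\le\lambda_*$, the mapping $T_\lambda$ is nonexpansive with fixed point set $(A+B)^{-1}0$. Set $T=T_{\lambda_*}$ and $S=\sum_{i\ge0}2^{-i-1}S_i$. By strict convexity, $\operatorname{Fix}(S)=F$ [13] and $\Omega$ is convex.

**Lemma 1** ([14]). *For each $r>0$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that*

$$\|\tau x+(1-\tau)x'\|^2\le\tau\|x\|^2+(1-\tau)\|x'\|^2-\tau(1-\tau)g(\|x-x'\|)$$

*for $\|x\|,\|x'\|\le r$ and $\tau\in[0,1]$. Consequently, for a convex combination of three points in this ball,*

$$\|\alpha x''+\beta x+\gamma x'\|^2\le\alpha\|x''\|^2+\beta\|x\|^2+\gamma\|x'\|^2-\beta\gamma g(\|x-x'\|).$$

The next lemma is the Banach space form of the descent estimate in [7, Theorem 3.1].

**Lemma 2.** *Let $u\in F$, let $w_n\in C$ with $\|w_n-u\|\le r$, and put $D_n=\|w_n-u\|^2-\|W_nw_n-u\|^2$. Then*

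$$D_n\ge\zeta_0(1-\zeta_0)g(\|W_nw_n-w_n\|).$$

*Moreover, $w_n-Sw_n\to0$ along any subsequence on which $D_n\to0$.*

**Proof.** Put $e_{n,i}=\|w_n-u\|^2-\|U_{n,i}w_n-u\|^2\ge0$ and $d_{n,i}=\|S_iU_{n,i+1}w_n-w_n\|$. Lemma 1 gives $e_{n,i}\ge\zeta_ie_{n,i+1}+\zeta_i(1-\zeta_i)g(d_{n,i})$. Hence

$$D_n\ge\zeta_0\cdots\zeta_i(1-\zeta_i)g(d_{n,i})\qquad(i\le n).$$

Both claims follow, because $\|W_nw_n-w_n\|\le d_{n,0}$, $\|S_iw_n-w_n\|\le d_{n,i}+d_{n,i+1}$ for $i<n$, and $\|S_iw_n-w_n\|\le2r$ for all $i$. □

**Lemma 3.** *Let $u\in(A+B)^{-1}0$, $x\in C$, $\|x-u\|\le1$ and $\tau=\lambda/\lambda_*\in(0,1)$. If $\|x-Tx\|\ge\varepsilon>0$, then*

$$\|x-u\|^2-\|T_\lambda x-u\|^2\ge\tfrac{\varepsilon}{2}(1-\tau)\,\delta_X(\tau\varepsilon/2).$$

**Proof.** The point $x'=T_\lambda x$ satisfies the resolvent identity

$$x'=(I+\lambda_*B)^{-1}\big(x'+\tau^{-1}(x-x')-\lambda_*Ax\big).$$

Thus $\|Tx-x'\|\le(\tau^{-1}-1)\|x-x'\|$, and so $\|x-x'\|\ge\tau\varepsilon$.

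Put $d_0=x-u$, $d_1=d_0-\lambda(Ax-Au)$ and $d_2=x'-u$. By (H3), $d_1=(1-\tau)d_0+\tau d$ with $\|d\|\le\|d_0\|$. Accretivity of $B$ gives $\|d_2\|\le\|(d_1+d_2)/2\|$. By (3) and the monotonicity of $\delta_X(\varepsilon)/\varepsilon$,

$$\|d_0\|-\|d_1\|\ge2(1-\tau)\delta_X(\|d_0-d_1\|),\qquad \|d_1\|-\|d_2\|\ge\delta_X(\|d_1-d_2\|).$$

One of $\|d_0-d_1\|$ and $\|d_1-d_2\|$ is at least $\tau\varepsilon/2$. It remains to use $\|d_0\|\ge\varepsilon/2$ and $\|d_0\|^2-\|d_2\|^2\ge\|d_0\|(\|d_0\|-\|d_2\|)$. □

**Lemma 4** (cf. [9]). *Let $K\subset X$ be bounded, closed and convex, and let $\Phi:K\to\mathbb R$ be convex and continuous. Let $\mathcal T$ be a family of nonexpansive self-mappings of $K$ with a common fixed point $u$. If $\Phi\circ U\le\Phi$ for all $U\in\mathcal T$, then $\Phi$ attains its minimum at a common fixed point of $\mathcal T$.*

**Proof.** The set of minimizers is nonempty, closed, convex and $\mathcal T$-invariant. Its unique nearest point $v$ to $u$ is fixed by each $U\in\mathcal T$, since $\|Uv-u\|\le\|v-u\|$. □

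## 3. Convergence Results

The *viscosity solution* is the point $x^*\in\Omega$ satisfying

$$\langle f(x^*)-x^*,J(u-x^*)\rangle\le0\qquad\forall u\in\Omega.\tag{5}$$

There is at most one such point, because $f$ is a contraction. Its existence also follows from the proof below.

**Theorem 1.** *Assume (4) and $\inf_n\lambda_n>0$.*

*(a) If (H1)–(H4) and (C1)–(C3) hold, then for every $x_0\in C$ the sequence (2) is well defined and converges strongly to $x^*$.*

*(b) Conversely, fix $X$ as in (H1) with $\dim X\ge2$. If (2) converges strongly to $x^*$ for all data in $X$ satisfying (H1)–(H4) and all starting points, then (C1)–(C3) hold.*

**Proof.** Steps 1–6 prove (a), and Step 7 proves (b).

**Step 1.** We collect the basic estimates. Fix $\bar u\in\Omega$ and $r>\max\{\|x_0-\bar u\|,\|f(\bar u)-\bar u\|/\sigma\}$. The set $K=\{x\in C:\|x-\bar u\|\le r\}$ is invariant under $f$, $S_i$, $W_n$, $G$ and $T_\lambda$. For $x_n\in K$, the first line of (2) is the fixed point equation of a $k_n$-contraction of $K$. Hence all iterates are well defined and lie in $K$. After multiplying the norm by a constant, we may assume $\operatorname{diam}K\le1$.

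Put

$$V_n=T_{\lambda_n}G,\qquad w_n=t_nx_n+(1-t_n)V_ny_n,\qquad s_n=\frac{\alpha_n}{1-k_n},\qquad c_n=\theta_nk_n.$$

Since $\beta_n+\gamma_nt_n=1-k_n-\alpha_n$, we have $s_n\in[0,1]$. Also,

$$a_n=\theta_ns_n=\theta_n\alpha_n+s_nc_n.\tag{6}$$

For $v\in F\cap K$,

$$\|y_n-v\|\le\alpha_n+(1-k_n)\|x_n-v\|+k_n\|V_ny_n-v\|.$$

The last norm is at most $1$, and it is at most $\|y_n-v\|$ if $v\in\Omega$. Therefore

$$\|x_{n+1}-v\|\le\|x_n-v\|+a_n+c_n\qquad(v\in F\cap K),\tag{7}$$

$$\|x_{n+1}-u\|\le\|x_n-u\|+a_n\qquad(u\in\Omega\cap K).\tag{8}$$

For $u\in\Omega$, let $P_n(u)=\langle f(u)-u,J(y_n-u)\rangle$. Pairing $y_n-u$ with $J(y_n-u)$ and dividing by $1-k_n$ gives

$$\|y_n-u\|^2\le(1-\sigma s_n)\|x_n-u\|\,\|y_n-u\|+s_nP_n(u).$$

Hence $(1+\sigma s_n)\|y_n-u\|^2\le(1-\sigma s_n)\|x_n-u\|^2+2s_nP_n(u)$, and

$$\|x_{n+1}-u\|^2\le(1-\sigma a_n)\|x_n-u\|^2+\sigma a_n\Big(\frac2\sigma P_n(u)-\|y_n-u\|^2\Big).\tag{9}$$

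Next, define

$$\begin{aligned}E_n&=\|y_n-\bar u\|^2-\|V_ny_n-\bar u\|^2,\\ D_n&=\|w_n-\bar u\|^2-\|W_nw_n-\bar u\|^2,\\ Z_n&=k_nE_n+\gamma_nD_n+\beta_n\gamma_ng(\|x_n-W_nw_n\|)+k_nt_ng(\|x_n-V_ny_n\|),\\ L_n&=\|x_n-\bar u\|^2+s_n-\|W_ny_n-\bar u\|^2.\end{aligned}$$

All four terms of $Z_n$ are nonnegative. Applying Lemma 1 to $y_n-\bar u$ and then to $w_n-\bar u$, we obtain

$$(1-k_n)\|y_n-\bar u\|^2+Z_n\le(1-k_n)\|x_n-\bar u\|^2+\alpha_n.$$

It follows that

$$2\ge L_n\ge\big(\|y_n-\bar u\|^2-\|W_ny_n-\bar u\|^2\big)+\frac{Z_n}{1-k_n}\ge\frac{k_nE_n}{1-k_n}.\tag{10}$$

Finally, $\|x_{n+1}-\bar u\|^2\le\|x_n-\bar u\|^2+a_n-\theta_nL_n$. Thus, for every finite interval $\mathcal I$ of indices,

$$\sum_{n\in\mathcal I}\theta_nL_n\le1+\sum_{n\in\mathcal I}a_n.\tag{11}$$

**Step 2.** We show that the following implications hold along any subsequence.

- **(R1)** If $k_n\to1$, then $E_n\to0$ and $y_n-Sy_n\to0$.
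- **(R2)** If $s_n\to0$ and $L_n\to0$, then $y_n-Sy_n\to0$ and $x_n-y_n\to0$.
- **(R3)** If $E_n\to0$, then $y_n-Gy_n\to0$. Since $\inf\lambda_n>0$, also $y_n-Ty_n\to0$.

In (R1), $\gamma_n\to1$, and (10) gives $E_n,D_n\to0$. By Lemma 2, $w_n-W_nw_n\to0$ and $w_n-Sw_n\to0$. The claim follows because $\|y_n-W_nw_n\|\le1-\gamma_n$.

In (R2), Lemma 2 and (10) give $y_n-Sy_n\to0$. For the second claim, note that

$$\|y_n-x_n\|\le\alpha_n+\gamma_n\|W_nw_n-x_n\|\le\alpha_n+\gamma_n\|W_nw_n-w_n\|+k_n\|V_ny_n-x_n\|.$$

For $\tau_n,r_n\in[0,1]$, the relation $\tau_ng(r_n)\to0$ implies $\tau_nr_n\to0$. Since $(\beta_n+\gamma_nt_n)/(1-k_n)=1-s_n\to1$, eventually $\max\{\beta_n,t_n\}\ge(1-k_n)/3$. Now use $Z_n/(1-k_n)\to0$. On the indices with $\beta_n\ge(1-k_n)/3$, it gives $\gamma_n\|W_nw_n-x_n\|\to0$. On the others, it gives $k_n\|V_ny_n-x_n\|\to0$ and, by Lemma 2, $\gamma_n\|W_nw_n-w_n\|\to0$. As $\alpha_n\le s_n$, this proves (R2).

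In (R3), both $\|y_n-\bar u\|^2-\|Gy_n-\bar u\|^2$ and $\|Gy_n-\bar u\|^2-\|T_{\lambda_n}Gy_n-\bar u\|^2$ tend to zero. Strong nonexpansiveness gives $y_n-Gy_n\to0$. Lemma 3 gives $Gy_n-TGy_n\to0$, and hence $y_n-Ty_n\to0$.

**Step 3.** We introduce a mean adapted to (9). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real sequence $\{\xi_n\}$, set

$$M(\xi_n)=\lim_{m,\mathcal U}\ \sum_{n<m}\sigma a_n\prod_{i=n+1}^{m-1}(1-\sigma a_i)\ \xi_n.$$

The functional $M$ is linear and positive, and $M(1)=1$ by (C1).

For $N\ge1$ and large $m$, let $\mathcal I_m=\mathcal I_m(N)$ be the shortest interval ending at $m-1$ with $\sum_{\mathcal I_m}a_n\ge N$. Then $\sum_{\mathcal I_m}a_n\le N+1$ and $\min\mathcal I_m\to\infty$. In the sum defining $M$, the weight of $n$ is at most $a_n$, and the indices before $\mathcal I_m$ have total weight at most $e^{-\sigma N}$. This gives the first of two rules for bounded nonnegative sequences.

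- **(M1)** If $\sum_{n\in\mathcal I_m}a_n\xi_n\to0$ for every $N$, then $M(\xi_n)=0$. In particular, $M$ vanishes on null sequences.
- **(M2)** If $M(\xi_n)=0$, and $\xi'_n\to0$ along every subsequence on which $\xi_n\to0$, then $M(\xi_n')=0$.

For (M2), observe that for each $\varepsilon>0$ there is a constant $c$ with $\xi_n'\le\varepsilon+c\xi_n$ for all large $n$.

By (C3), for every $\kappa>0$ and every $N$,

$$\sum_{n\in\mathcal I_m,\ \alpha_n>\kappa}a_n\le\kappa^{-2}\sum_{n\in\mathcal I_m}\theta_n\alpha_n^2\longrightarrow0.\tag{12}$$

Hence $M(\alpha_n)=0$. Let $\mathcal J=\{n:1-k_n>\sqrt{\alpha_n}\}$, with indicator sequence $\chi_n$. On $\mathcal J$ we have $s_n\le\sqrt{\alpha_n}$. By (10)–(12),

$$\sum_{n\in\mathcal I_m}a_n\chi_nL_n\le\sqrt\kappa\,(N+2)+o(1)$$

for every $\kappa>0$. Thus $M(\alpha_n+\chi_nL_n)=0$.

Along a subsequence on which $\alpha_n+\chi_nL_n\to0$, (R2) applies to the indices in $\mathcal J$, and (R1) applies to the others. By (M2),

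$$M(\|y_n-Sy_n\|)=0,\qquad M(\chi_n\|x_n-y_n\|)=0,\qquad M\big((1-\chi_n)E_n\big)=0.\tag{13}$$

**Step 4.** We control the stretches between approximate solutions. Put

$$\Delta(x)=\|x-Sx\|+\|x-Gx\|+\|x-Tx\|.$$

Fix $\varepsilon>0$. Call $n$ *good* if $\Delta(x_n)\le\varepsilon$, and *bad* otherwise. By (R2) and (R3), there is $\eta>0$ such that $\max\{s_n,L_n,E_n\}\ge\eta$ for all large bad $n$. Since $c_n\le\theta_n$ and $L_n\ge k_nE_n$, each of the three alternatives gives

$$\eta c_n\le a_n+\theta_nL_n\qquad\text{for all large bad }n.\tag{14}$$

Let $n'$ be the first good index with $n'\ge n$, and put $n'=\infty$ if there is none. For a fixed $u\in\Omega\cap K$, define

$$h_i=a_i+\theta_iL_i+\big|\|x_{i+1}-u\|-\|x_i-u\|\big|,\qquad \omega_n=\min\Big\{1,\sum_{n\le i<n'}h_i\Big\}.$$

By (C1), $\omega_n=1$ when $n'=\infty$. We claim that

$$M(\chi_n\omega_n)=0.\tag{15}$$

Fix $N$. By (8) and (11), $\sum_{i\in\mathcal I_m}h_i\le N_1:=4N+6$. Split the bad indices of $\mathcal I_m$ into maximal runs $R$ of consecutive integers. For large $m$, (14) gives $\sum_Rc_i\le N_1/\eta$ for every run. Condition (C2) then shows that $\sum_R\theta_i\alpha_i\to0$ as $m\to\infty$, uniformly in $R$. By (6), for every $\kappa>0$,

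$$\sum_{i\in R}\chi_ia_i\le\sum_{i\in\mathcal I_m,\ \alpha_i>\kappa}a_i+\sum_{i\in R}\theta_i\alpha_i+\frac{\sqrt\kappa\,N_1}{\eta}.$$

In view of (12), $\rho_m:=\max_R\sum_{i\in R}\chi_ia_i$ tends to zero. (We put $\rho_m=0$ if there is no run.)

At a good index, $\omega_n=0$. If $n$ lies in a run $R$ that does not contain $m-1$, then $\omega_n\le\sum_Rh_i$. On the remaining run, if there is one, we use $\omega_n\le1$. Consequently,

$$\sum_{n\in\mathcal I_m}a_n\chi_n\omega_n\le\rho_m(N_1+1)\longrightarrow0,$$

and (M1) proves (15).

**Step 5.** We show that $\Phi(v)=M(\|y_n-v\|^2)$ attains its minimum over $K$ at a point of $\Omega$. With $\varepsilon$ as in Step 4, put

$$z_n=\begin{cases}x_{n'},&n\in\mathcal J\text{ and }n'<\infty,\\ y_n,&\text{otherwise},\end{cases}\qquad\qquad \Phi_\varepsilon(v)=M(\|z_n-v\|^2).$$

By (13), (R3) and (M2), we have $M((1-\chi_n)\Delta(y_n))=0$. By (15), the indicator of $\{n\in\mathcal J:n'=\infty\}$ has mean zero. Hence $M(\Delta(z_n))\le\varepsilon$, and

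$$\Phi_\varepsilon(Uv)\le\Phi_\varepsilon(v)+2\varepsilon\qquad(v\in K,\ U\in\{S,G,T\}).\tag{16}$$

Let $v\in F\cap K$ and $u\in\Omega\cap K$, and form $\omega_n$ with this $u$. Sum (7) over the bad indices in $[n,n')$, and use (14) and $\operatorname{diam}K\le1$. For all large $n$, this gives

$$\|z_n-v\|\le\|y_n-v\|+\chi_n\big(\|x_n-y_n\|+(1+\eta^{-1})\omega_n\big).$$

The definition of $h_i$ gives an inequality in the opposite direction at $u$:

$$\|y_n-u\|\le\|z_n-u\|+\chi_n\big(\|x_n-y_n\|+\omega_n\big).$$

By (13) and (15), it follows that $\Phi_\varepsilon\le\Phi$ on $F\cap K$ and $\Phi\le\Phi_\varepsilon$ on $\Omega\cap K$.

The function $\Psi=\limsup_{\varepsilon\downarrow0}\Phi_\varepsilon$ is convex and Lipschitz on $K$, and it satisfies the same two comparisons. By (16) and Lemma 4, it has a minimizer $\hat u\in\Omega\cap K$. By (13), $\Phi\circ S\le\Phi$, so $\Phi$ has a minimizer $\hat v\in F\cap K$. Therefore

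$$\Phi(\hat u)\le\Psi(\hat u)\le\Psi(\hat v)\le\Phi(\hat v)=\min_K\Phi.$$

**Step 6.** We prove convergence. For $\tau\in(0,1)$, the point $u_\tau=\hat u+\tau(f(\hat u)-\hat u)$ lies in $K$, and

$$\|y_n-u_\tau\|^2\le\|y_n-\hat u\|^2-2\tau\langle f(\hat u)-\hat u,J(y_n-u_\tau)\rangle.$$

Apply $M$, use the minimality of $\hat u$, divide by $\tau$ and let $\tau\downarrow0$. The norm-to-weak$^*$ uniform continuity of $J$ yields $M(P_n(\hat u))\le0$.

On the other hand, iterating (9) gives

$$\lim_{m,\mathcal U}\|x_m-u\|^2+M(\|y_n-u\|^2)\le\frac2\sigma M(P_n(u))\qquad(u\in\Omega).\tag{17}$$

Taking $u=\hat u$, we obtain $\lim_{\mathcal U}x_m=\hat u$ in norm and $M(\|y_n-\hat u\|^2)=0$. By (M2) and (17), every $u\in\Omega$ then satisfies

$$\langle f(u)-u,J(\hat u-u)\rangle=M(P_n(u))\ge0.$$

Replace $u$ by $\hat u+\tau(u-\hat u)\in\Omega$, divide by $\tau$ and let $\tau\downarrow0$. This shows that $\hat u$ satisfies (5), so $\hat u=x^*$. Since $\mathcal U$ was arbitrary, $x_n\to x^*$ strongly.

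**Step 7.** We prove necessity by three tests. In each, $C=X$, $A=A_1=A_2=0$, and $S_i=I$ for $i\ge1$.

*Condition (C1).* Take $S_0=I$, $B=0$, $f(x)=x/2$ and $x_0\ne0$. Then $x^*=0$ and $x_{n+1}=(1-a_n/2)x_n$. Convergence to zero forces (C1).

*Condition (C2).* Take $S_0=I$, $B=I$ and $f\equiv x_0=e\ne0$. Then $x^*=0$, and $x_n=r_ne$ with $r_n\ge0$ and

$$r_{n+1}\ge r_n+\theta_n\alpha_n(1-r_n)-c_nr_n.$$

If $r_n\le\varepsilon\le1/2$ for $n\ge l$, summation gives $\sum_{n=l}^m\theta_n\alpha_n\le2\varepsilon(1+\sum_{n=l}^mc_n)$. Thus $r_n\to0$ forces (C2).

*Condition (C3).* Choose unit vectors $z,e$ with $j(e)=0$, where $j=Jz$. Take

$$S_0x=\|x\|z,\qquad B=0,\qquad f\equiv e,\qquad x_0=0.$$

Then $\Omega=\{\tau z:\tau\ge0\}$ and $x^*=0$. For every $x$,

$$j(W_nx)=(1-\zeta_0)j(x)+\zeta_0\|x\|\ge j(x).$$

With $r_n=j(x_n)$, induction gives $j(y_n)\ge(1-s_n)r_n\ge0$ and $r_{n+1}\ge(1-a_n)r_n\ge0$.

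By assumption, $\varepsilon_l:=\sup_{n\ge l}\|x_n\|\to0$. Fix $\kappa>0$ and take $l$ with $\varepsilon_l\le\zeta_0\kappa/6$. The first line of (2) gives $\alpha_n\le2\|y_n\|+\|x_n\|$. If $n\ge l$ and $\alpha_n>\kappa$, then $\|y_n\|\ge\kappa/3$, and hence

$$r_{n+1}-r_n=\theta_n\big(j(W_ny_n)-r_n\big)\ge\theta_n\zeta_0\kappa/6.$$

At all other indices $n\ge l$, we have $r_{n+1}-r_n\ge-\varepsilon_la_n$. Sum these inequalities, and use $\theta_n\alpha_n^2\le\kappa a_n$ when $\alpha_n\le\kappa$. We obtain

$$\sum_{n=l}^m\theta_n\alpha_n^2\le\Big(\kappa+\frac{6\varepsilon_l}{\zeta_0\kappa}\Big)\Big(1+\sum_{n=l}^ma_n\Big).$$

Letting $l\to\infty$ and then $\kappa\downarrow0$ proves (C3). □

**Remark 1.** Theorem 1(a) contains [2, Theorem 1]. In a $q$-uniformly smooth space with constant $\kappa_q$, an $\alpha$-inverse-strongly accretive operator $A$ of order $q$ satisfies (H3) with $\lambda_*=(q\alpha/\kappa_q)^{1/(q-1)}$ [2, Lemma 3]. For the same reason, the mappings $I-\mu_iA_i$ of [2] are averaged. The assumptions there keep $\theta_n$ and $k_n$ away from zero, so (C1)–(C3) follow from $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The bound $\sup\zeta_i<1$ used in [2] is not needed here.

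**Corollary 1.** *Assume (4), $\inf\lambda_n>0$ and $\limsup\delta_n<1$. Let $X$ be as in (H1) with $\dim X\ge2$. Then (2) converges strongly to $x^*$ for all data satisfying (H1)–(H4) and all $x_0$ if and only if*

$$\sum_{n=0}^\infty\frac{\alpha_n}{1-k_n}=\infty\qquad\text{and}\qquad\alpha_n\prec k_n.$$

*In particular, let $\alpha_n=1/(n+2)$ and $\beta_n=0$. Let $t_n=1/2$ on a set $\{n_1<n_2<\cdots\}$, and $t_n=1$ elsewhere. Then this convergence holds if and only if $n_{i+1}/n_i\to1$.*

**Proof.** Since $\liminf\theta_n>0$, the displayed conditions are equivalent to (C1) and (C2). Taking $m=l$ in $\alpha_n\prec k_n$ gives $\alpha_n\to0$, which implies (C3).

In the special case, $k_n\in[1/4,1/2]$ on the given set, and $k_n=0$ elsewhere. Thus $\alpha_n\prec k_n$ means exactly that the sums of $\alpha_n$ over the gaps tend to zero. This is equivalent to $n_{i+1}/n_i\to1$. □

For example, take the set $\{\lfloor e^{\sqrt i}\rfloor:i\ge1\}$. Then only $O(\log^2N)$ of the first $N$ steps solve an implicit equation or use any of $A_1,A_2,A,B$.

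We now allow the step sizes to vanish.

**Theorem 2.** *(a) Assume (H1)–(H4), (4) and (C1). If*

$$\alpha_n=o\big(k_n\,\delta_X(\varepsilon\lambda_n)\big)\qquad\text{for every sufficiently small }\varepsilon>0,\tag{18}$$

*then $x_n\to x^*$ strongly. In particular, $\alpha_n=o(k_n\lambda_n^p)$ may replace (18) when $X$ is $p$-uniformly convex.*

*(b) For every $p\ge2$ there are a $p$-uniformly convex, uniformly smooth space, data satisfying (H1)–(H4), and a starting point with the following property. Whenever (4) holds and $\alpha_n\ge ck_n\lambda_n^p$ for all $n$ and some $c>0$,*

$$\inf_n\operatorname{dist}(x_n,\Omega)>0.$$

**Proof.** (a) Condition (18) implies $\alpha_n=o(k_n)$, so $\alpha_n\to0$ and (C3) holds. Steps 1–3 above remain valid, except for the second assertion of (R3), which was not used in deriving (13).

By (10), $a_nE_n\le o(1)\theta_nL_n$. Hence $M(E_n)=0$ by (11) and (M1), and so $M(\|y_n-Gy_n\|)=0$.

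Fix a small $\varepsilon>0$. At the indices where $\|Gy_n-TGy_n\|\ge\varepsilon$, Lemma 3 gives

$$E_n\ge c_\varepsilon\,\delta_X\big(\varepsilon\lambda_n/(2\lambda_*)\big)$$

with $c_\varepsilon>0$ independent of $n$. At these indices, (10) and (18) give $a_n\le o(1)\theta_nL_n$. Their indicator therefore has mean zero.

Together with (13), this proves $M(\Delta(y_n))=0$. Lemma 4 now applies directly to $\Phi$ and $\{S,G,T\}$, and Step 6 completes the proof.

(b) The construction has three steps.

**Step 1.** We construct an orthogonal group with a prescribed matrix coefficient. For $p=2$, put $\varphi(t)=\cos^2t$. For $p>2$, choose an integer $d>p/2$ and put

$$\varphi(t)=1-\frac12\sum_{i=0}^\infty2^{-ip}\sin^{2d}(2^it).$$

The function $\varphi$ is even and $\pi$-periodic, with values in $[0,1]$. There are constants $b_1,b_2>0$ such that

$$1-\varphi(t)\le b_2|t|^p\quad(t\in\mathbb R),\qquad 1-\varphi(t)\ge b_1|t|^p\quad(|t|\le\pi/2).\tag{19}$$

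This is clear for $p=2$. For $p>2$, the upper bound follows from $|\sin(2^it)|\le\min\{1,2^i|t|\}$. The lower bound comes from a term with $2^i|t|\in[\pi/4,\pi/2]$.

Expanding the powers of the sine gives

$$\varphi(t)=\sum_{n\ge0}m_n\cos2nt,\qquad \sum_{n\ge0}(1+n^2)|m_n|<\infty.$$

For $p>2$, the summability follows from $\sum_i2^{-ip}4^i<\infty$.

Let $(H,|\cdot|)$ be the Hilbert sum of Euclidean planes indexed by $n\ge0$. Let $O_t$ rotate the $n$th plane through the angle $2nt$. Let $z,j\in H$ have $n$th components $(|m_n|^{1/2},0)$ and $(\operatorname{sgn}(m_n)|m_n|^{1/2},0)$, respectively. Then, for some constant $b_3$,

$$\langle O_tz,j\rangle=\langle z,O_tj\rangle=\varphi(t),\qquad |O_tz-z|+|O_tj-j|\le b_3|t|.\tag{20}$$

**Step 2.** We renorm $H$. For $\kappa>0$, define

$$\|x\|_1^p=\sup_t\big\{|\langle O_tx,j\rangle|^p+\kappa\,|O_tx-\langle O_tx,j\rangle z|^p\big\}.$$

The expression in braces is comparable to $|x|^p$, uniformly in $t$. Hence $\|\cdot\|_1$ is an equivalent norm, and it is invariant under every $O_t$. Clarkson's inequality in $\mathbb R$ and in $H$ gives $b_4>0$ with

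$$\Big\|\frac{x+x'}2\Big\|_1^p+b_4|x-x'|^p\le\frac{\|x\|_1^p+\|x'\|_1^p}2.\tag{21}$$

Clearly $|\langle x,j\rangle|\le\|x\|_1$. By (19) and (20), $|O_tz-\varphi(t)z|=O(|t|)$ and $\varphi(t)^p\le1-b_1|t|^p$ on $[-\pi/2,\pi/2]$. Thus $\|z\|_1=1$ if $\kappa$ is small enough.

Repeat the construction with $z$ and $j$ interchanged, and let $\|\cdot\|_2$ be the dual of the resulting norm. It is equivalent to $|\cdot|$, invariant and uniformly smooth. It also satisfies $\|z\|_2=1$ and $|\langle x,j\rangle|\le\|x\|_2$.

We combine the two norms by a kernel average in the sense of [15]:

$$\|x\|^p=\min_{v\in H}\Big\{\tfrac12\|x+v\|_1^p+\tfrac12\|x-v\|_2^p+|v|^p\Big\}.$$

This defines an equivalent invariant norm. Convexity gives $|\langle x,j\rangle|\le\|x\|$, and the choice $v=0$ then gives $\|z\|=1$.

Let $v,v'$ be minimizers for $x,x'$, and use $(v+v')/2$ as a competitor for $(x+x')/2$. By (21) and Clarkson's inequality, for some $b_5>0$,

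$$\begin{aligned}\frac{\|x\|^p+\|x'\|^p}2-\Big\|\frac{x+x'}2\Big\|^p&\ge\frac{b_4}2|x-x'+v-v'|^p+2^{-p}|v-v'|^p\\&\ge b_5\|x-x'\|^p.\end{aligned}$$

Thus $X=(H,\|\cdot\|)$ is $p$-uniformly convex.

Now let $\|x\|=1$. Its minimizer $v$ is bounded independently of $x$. Use $v\mp e$ as a competitor for $x\pm e$. The first term in the minimum is unchanged, while $\|\cdot\|_2^p$ and $|\cdot|^p$ are uniformly Fréchet differentiable on bounded sets. Therefore

$$\|x+e\|^p+\|x-e\|^p\le2+o(\|e\|)$$

uniformly in $x$. Hence $X$ is uniformly smooth.

**Step 3.** We choose the data. The mapping $Px=\langle x,j\rangle z$ is a projection of norm one. Take

$$C=X,\quad S_i=I,\quad A=A_1=0,\quad A_2=(I-P)/\mu_2,\quad f\equiv x_0=z,$$

so that $G=P$. Let $-B$ be the generator of the strongly continuous isometry group $\{O_t\}$. Then $B$ is $m$-accretive and $T_\lambda x=\int_0^\infty e^{-t}O_{\lambda t}x\,dt$. Since the group does not fix $z$, we have $\Omega=\mathbb Rz\cap B^{-1}0=\{0\}$.

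By (19) and (20), $\langle T_{\lambda_n}z,j\rangle=1-d_n$, where $0\le d_n\le b_2\Gamma(p+1)\lambda_n^p$. The hypothesis gives $k_nd_n\le b\alpha_n$ for some constant $b$. With $r_n=\langle x_n,j\rangle$, equation (2) yields

$$r_{n+1}=\delta_nr_n+\theta_n\,\frac{\alpha_n+(1-k_n-\alpha_n)r_n}{1-k_n+k_nd_n}.$$

If $r_n\ge1/(1+b)$, then the fraction is also at least $1/(1+b)$. Since $r_0=1$, we conclude that $\|x_n\|\ge r_n\ge1/(1+b)$ for every $n$. □

**Remark 2.** Fix $k_n=k\in(0,1)$ and $\delta_n=\delta<1$. Subject to (4), let $\alpha_n\asymp(n+1)^{-a}$ and $\lambda_n\asymp(n+1)^{-b}$, where $0<a\le1$ and $b\ge0$. By Theorem 2, the method converges to $x^*$ for all data satisfying (H1)–(H4) in all $p$-uniformly convex spaces if and only if $a>pb$.

## 4. Subresults

In this section $C$ is a nonempty closed convex subset of a Hilbert space $H$. The mappings $S_i$ and $f$ are nonexpansive and contractive self-mappings of $C$, respectively. Let $\Theta:C\to C$ be strictly pseudocontractive, in the sense that $I-\Theta$ is $\eta$-inverse-strongly monotone. Choose $A_1=I-\Theta$, $A_2=0$ and $0<\mu_1<\min\{1,2\eta\}$. Then (H2) holds and $G=(1-\mu_1)I+\mu_1\Theta$. Put $\Omega_0=F\cap\operatorname{Fix}(\Theta)$.

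Call the parameters *admissible for $\lambda_*$* if they satisfy (4), (C1), and one of the following:

- $\inf\lambda_n>0$, (C2) and (C3);
- $\alpha_n=o(k_n\lambda_n^2)$.

Hilbert spaces are $2$-uniformly convex, and $I-2\alpha A$ is nonexpansive when $A$ is $\alpha$-inverse-strongly monotone. Each result below therefore follows from Theorems 1(a) and 2(a).

### 4.1. Variational Inequality Problem

Take for $B$ the normal cone operator of $C$. Its resolvent is $P_C$, and $(A+B)^{-1}0=\mathrm{VI}(C,A)$.

**Theorem 3.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and suppose $\Omega=\Omega_0\cap\mathrm{VI}(C,A)\ne\emptyset$. If the parameters are admissible for $2\alpha$, then (2) with $T_\lambda=P_C(I-\lambda A)$ converges strongly to $x^*=P_\Omega f(x^*)$.*

### 4.2. Convex Minimization Problem

Let $\phi:H\to\mathbb R$ be convex with a $1/\alpha$-Lipschitz gradient. Let $\psi$ be proper, convex and lower semicontinuous, with domain in $C$. Take $B=\partial\psi$ and $A=\nabla\phi$, which is $\alpha$-inverse-strongly monotone by the Baillon–Haddad theorem.

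**Theorem 4.** *Suppose $\Omega=\Omega_0\cap\operatorname{argmin}(\phi+\psi)\ne\emptyset$. If the parameters are admissible for $2\alpha$, then (2) with $T_\lambda=\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\phi)$ converges strongly to $x^*=P_\Omega f(x^*)$.*

### 4.3. Split Feasibility Problem

Let $\Lambda\ne0$ be a bounded linear operator from $H$ to a Hilbert space $H'$, and let $Q\subset H'$ be closed and convex. Apply Theorem 4 to $\phi(x)=\frac12\operatorname{dist}(\Lambda x,Q)^2$ and the indicator function of $C$.

**Theorem 5.** *Suppose $\Omega=\Omega_0\cap\Lambda^{-1}Q\ne\emptyset$. If the parameters are admissible for $2/\|\Lambda\|^2$, then (2) with $T_\lambda=P_C(I-\lambda\Lambda^*(I-P_Q)\Lambda)$ converges strongly to $x^*=P_\Omega f(x^*)$.*

## 5. Conclusions

Under our standing assumptions, with $\dim X\ge2$ and step sizes bounded away from zero, (C1)–(C3) describe all control sequences for which (2) always reaches the viscosity solution. The description is the same in every such space. When the step sizes tend to zero, the modulus of convexity enters, and the exponent $p$ is sharp for the class of $p$-uniformly convex spaces.

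For vanishing step sizes we have proved a sharp threshold, but not a characterization of all irregular sequences. We do not claim that the exponent is sharp in each individual space, such as $L^p$ with $p>2$. All our convergence results retain uniform convexity.

## References

1. Ceng, L.C.; Wang, C.Y.; Yao, J.C. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. *Math. Methods Oper. Res.* **2008**, *67*, 375–390.
2. Ceng, L.C.; Yuan, Q. On a general extragradient implicit method and its applications to optimization. *Symmetry* **2020**, *12*, 124.
3. Ceng, L.C.; Zhu, L.J.; Yin, T.C. On generalized extragradient implicit method for systems of variational inequalities with constraints of variational inclusion and fixed point problems. *Open Math.* **2022**, *20*, doi:10.1515/math-2022-0536.
4. Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Am. Math. Soc.* **2007**, *135*, 99–106.
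5. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
6. Aoyama, K.; Toyoda, M. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. *J. Fixed Point Theory Appl.* **2019**, *21*, 35.
7. Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517.
8. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
9. Takahashi, W.; Ueda, Y. On Reich's strong convergence theorems for resolvents of accretive operators. *J. Math. Anal. Appl.* **1984**, *104*, 546–553.
10. Lindenstrauss, J.; Tzafriri, L. *Classical Banach Spaces II*; Springer: Berlin, Germany, 1979.
11. Bruck, R.E.; Reich, S. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **1977**, *3*, 459–470.
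12. Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of infinite nonexpansive mappings and applications. *Taiwan. J. Math.* **2001**, *5*, 387–404.
13. Bruck, R.E. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. *Trans. Am. Math. Soc.* **1973**, *179*, 251–262.
14. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
15. Bauschke, H.H.; Wang, X. The kernel average for two convex functions and its application to the extension and representation of monotone operators. *Trans. Am. Math. Soc.* **2009**, *361*, 5947–5965.
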